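\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{propo}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\mi}{m^{(i)}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ff}{\mathfrak{F}}

\begin{document}

\title{Segment-and-Forward: Near-Optimal One-Shot Control of the False Discovery Rate in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much power a network loses, relative to the pooled Benjamini-Hochberg (BH) procedure, when each node sends one short message. For $m$ p-values, the sample-and-forward method of Pournaderi and Xiang uses $\mathcal{O}(M\log m)$ bits per node and has limiting power loss $\mathcal{O}(1/M)$. We introduce segment-and-forward, in which a node also sends line segments lying under its empirical CDF. It controls the false discovery rate (FDR) in finite samples under positive dependence, and it keeps every rejection of sample-and-forward. At the same order of communication, its limiting loss is zero. Suppose further that the nodes hold about $n$ p-values each, with smooth concave CDFs within distance $\eta$ of their average. Up to logarithmic factors, the finite-sample loss is then $(\rho/M)^2+(\rho/(nM))^{1/2}$, where $\rho=\eta+n^{-1/2}$. For identically distributed p-values, $\mathcal{O}(\log m)$ bits thus give a loss of about $n^{-3/4}$. We prove a lower bound that matches this rate in all parameters, up to logarithmic factors, for every one-shot protocol that rejects a subset of the BH rejections.
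\end{abstract}

\section{Introduction}

When many hypotheses are tested across the nodes of a network, controlling the error rate at each node does not control it overall, and the nodes have to communicate. The natural benchmark is the Benjamini-Hochberg (BH) procedure~\cite{bh} applied to all $m$ p-values, which controls the false discovery rate (FDR) under positive dependence~\cite{by}. We ask how closely a single short message from each node can approach its power while retaining this guarantee.

Our starting point is the sample-and-forward (SF) method of Pournaderi and Xiang~\cite{sf}. Each node reports its empirical CDF at $M$ points, at a cost of $\mathcal{O}(M\log m)$ bits. Under an i.i.d.\ mixture model, the SF threshold converges to a limit below that of BH, and the limiting power loss is $\mathcal{O}(1/M)$~\cite[Theorem~1, Corollary~2]{sf}. Other methods make different compromises. The QuTE algorithm and its quantized versions~\cite{qute,xiang} transmit every p-value, and the counting scheme of~\cite{fastlsu} needs repeated scans. Proportion matching~\cite{large} attains the BH power in the limit with $\mathcal{O}(\log m)$ bits, but it assumes a common alternative and controls the FDR only asymptotically. The recent finite-sample version of greedy aggregation~\cite{greedy} has a different benchmark, needs independent null p-values, and uses $\mathcal{O}(\sqrt m\log m)$ bits. Dubey and Huo~\cite{dubey} obtain a sharp quantization rate in a different problem, where sites report on the same hypotheses under family-wise error control. We know of no earlier lower bound for the problem in~\cite{sf}.

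In this paper, we propose \emph{segment-and-forward} and determine the best possible loss up to logarithmic factors. The method has the FDR guarantee of SF and makes all of its rejections. Under weaker assumptions than those of~\cite{sf}, its limiting loss is zero (Theorem~\ref{t:limit}). For smooth concave CDFs and about $n$ p-values per node, we bound the loss in finite samples (Theorem~\ref{t:upper}). Ignoring logarithms, it is $n^{-3/4}M^{-1/2}$ for identically distributed nodes and $M^{-2}+(nM)^{-1/2}$ for heterogeneous ones. Theorem~\ref{t:lower} shows that these rates, and those in between, are optimal among protocols that reject only what BH rejects.

Several ingredients are classical. The FDR proof follows~\cite{sf,br,pfilter}. Rounded samples are familiar from quantile summaries~\cite{gk}, and linear interpolation and bump families from metric entropy~\cite{kt}. The exponent $3/4$ is that of the Bahadur-Kiefer remainder~\cite{bahadur,kiefer}. The lower bound uses the principle that a short message says little about a random location, as in the index problem~\cite{knr} and in random-order selection~\cite{gm}. Our contributions are an encoding that is accurate to second order and also monotone in the p-values, as the FDR proof requires, and a converse that is sharp in the number of nodes.

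\section{Multiple Testing and FDR Control}

Let $\mathbf{P}=(P_1,\dots,P_m)$ be p-values and let $\mathcal{H}_0$ index the $m_0$ true nulls, so that $\PP(P_l\le t)\le t$ for $l\in\mathcal{H}_0$. If a procedure makes $R$ rejections, $V$ of them false, then $\mathrm{FDR}=\EE[V/(R\vee1)]$. Its power is $\Pc=\EE[(R-V)/(m_1\vee1)]$, where $m_1=m-m_0$. The target level $\alpha\in(0,1)$ is fixed.

\begin{assumption}[PRDS]\label{a:prds}
For every $l\in\mathcal{H}_0$ and every non-decreasing set $\mathcal{D}\subseteq[0,1]^m$, the map $t\mapsto\PP(\mathbf{P}\in\mathcal{D}\mid P_l\le t)$ is non-decreasing.
\end{assumption}

\begin{lemma}[\cite{br}, {\cite[Lemma~1]{pfilter}}]\label{l:prds}
Under Assumption~\ref{a:prds}, let $f:[0,1]^m\to[0,\infty)$ be non-increasing in each coordinate. Then $\EE[\ind\{P_l\le f(\mathbf{P})\}/f(\mathbf{P})]\le1$ for $l\in\mathcal{H}_0$, with $0/0=0$.
\end{lemma}

The p-values are spread over $N$ nodes. Node $i$ holds $\mi\ge1$ of them, with empirical CDF $\mathcal{F}_i$. For integers $k\ge0$, define its \emph{count} and its \emph{slack} by
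\[
K_i(k)=\mi\mathcal{F}_i(\alpha k/m),\quad S_i(k)=K_i(k)-\frac{\mi k}{m}.
\]
Let $K=\sum_iK_i$ and $S(k)=\sum_iS_i(k)=K(k)-k$. The BH procedure rejects the p-values that are at most $\tau_\BH=\alpha R_\BH/m$, where $R_\BH=\max\{k:S(k)\ge0\}$. Since $K$ is non-decreasing and $K(R_\BH+1)\le R_\BH$, we have $S(R_\BH)=0$. Throughout, $n=m/N$ and $\lambda=\log m$.

\section{Segment-and-Forward for Star Networks}

A center node is connected to all $N$ nodes, and every node knows $m$ and $N$. SF bounds each count from below by a staircase, whose error is proportional to the spacing of the samples. A line segment does much better, but a fitted line does not vary monotonically with the data, so Lemma~\ref{l:prds} would not apply. We therefore use \emph{all} segments from a fixed family that lie under the slack. Their upper envelope is monotone, and typically a few segments determine it.

\subsection{The Algorithm}\label{s:alg}

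Fix an integer $2\le M\le m$ and a tuning value $\eta\in[0,1]$. Put $\rho=\eta+\lambda/\sqrt n$, $M'=M\lceil\lambda\rceil$, $h=\lceil m\rho/M\rceil$, and
\[
q=\Big\lceil\frac{n\rho^2}{M^2}+\sqrt{\frac{\lambda n\rho}{M}}+\lambda\Big\rceil,\qquad
\Lambda_i=q\Big\lceil\frac{3\mi\rho}{q}\Big\rceil .
\]
The \emph{cells} are $I_j=\{jh,\dots,(j+1)h\}$ for $1\le j\le m/h$. A pair $(u,v)$ of multiples of $q$ in $[-\Lambda_i,\Lambda_i]$ represents the affine function on $I_j$ with end values $u$ and $v$. The pair is \emph{admissible} for node $i$ if this function is at most $S_i$ on $I_j$. It is \emph{maximal} if no other admissible pair is at least as large in both coordinates.

\begin{itemize}
\item[(1)] \textbf{Sample}: Node $i$ sends $\mi$ and the SF samples $\mathcal{F}_i(t_j)$, where $t_j=\alpha(j-1)/(M-1)$, $1\le j\le M$. It also sends $a_{il}=\lfloor M'K_i(k_l)/\mi\rfloor$, where $k_l=\lceil lm/M'\rceil$, $0\le l\le M'$.
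\item[(2)] \textbf{List the segments}: In the same message, node $i$ lists the maximal pairs of each cell. A run of consecutive cells with identical lists is sent once, with its length.
\item[(3)] \textbf{Compute the threshold}: For $0\le k\le m$, let $\hat K_i(k)$ be the largest of the following numbers: $\mi\mathcal{F}_i(t_j)$ for $t_j\le\alpha k/m$; $\mi a_{il}/M'$ for $k_l\le k$; and $\mi k/m$ plus the value at $k$ of any listed segment. The center broadcasts
\[
\hat k=\max\Big\{0\le k\le m:\ \sum\nolimits_i\hat K_i(k)\ge k\Big\}.
\]
\item[(4)] \textbf{Reject}: Each node rejects its p-values that are at most $\hat\tau=\alpha\hat k/m$.
\end{itemize}

The sequence $(a_{il})_l$ is non-decreasing and lies in $\{0,\dots,M'\}$, so its increments take at most $2M'+1$ bits in unary. Step~(1) therefore always costs $\mathcal{O}(M\log m)$ bits. Step~(2) has variable length, which the next lemma controls.

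\begin{lemma}\label{l:seg}
On a cell, let $\varphi$ be the affine function that agrees with $S_i$ at both ends. Put $d^-=\max(\varphi-S_i)$ and $d=\max|\varphi-S_i|$.
\begin{itemize}
\item[(a)] The cell has at most $2d^-/q+4$ maximal pairs.
\item[(b)] If $|S_i|\le\Lambda_i-d-q$ at both ends, then $\hat K_i(k)\ge K_i(k)-2d-q$ for all $k\le m$ in the cell.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Round the two end values of $\varphi-d^-$ down to multiples of $q$ and truncate them above at $\Lambda_i$. Call the result $(u_0,v_0)$. Its segment lies under $S_i$. If an admissible pair has $u<u_0$ and $v<v_0$, then $(u_0,v_0)$ is in range and hence admissible, so $(u,v)$ is not maximal. A maximal pair thus has $u\ge u_0$ or $v\ge v_0$. Since $u$ is at most $\Lambda_i$ and at most the left end value of $S_i$, it has at most $d^-/q+2$ possible values with $u\ge u_0$. The same holds for $v$. Distinct maximal pairs differ in both coordinates, which proves (a). Under the condition of (b), $(u_0,v_0)$ is admissible and untruncated. Its segment is at least $\varphi-d-q\ge S_i-2d-q$, and some maximal pair dominates it.
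\end{IEEEproof}

\subsection{FDR Control}

\begin{propo}\label{p:fdr}
On every input, segment-and-forward rejects everything that SF rejects and nothing that BH does not. Under Assumption~\ref{a:prds}, its FDR is at most $\alpha m_0/m$. Both statements also hold if step~(2) is omitted.
\end{propo}
\begin{IEEEproof}
By construction $\hat K_i\le K_i$. Hence $K(\hat k)\ge\hat k$ and $\hat k\le R_\BH$. The SF threshold is $\alpha k/m$ with $k=\sum_i\mi\mathcal{F}_i(t_I)$, where $I$ is the last index for which this sum is at least $mt_I/\alpha$. This $k$ satisfies $\sum_i\hat K_i(k)\ge k$, so $\hat k\ge k$.

The envelope of the maximal pairs equals that of all admissible pairs. Decreasing a p-value can only raise the samples and enlarge the set of admissible pairs. Thus $\hat K_i$ and $\hat\tau$ are non-increasing in every p-value. There are at least $\hat k=m\hat\tau/\alpha$ rejections, so Lemma~\ref{l:prds} gives
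\[
\mathrm{FDR}\le\frac\alpha m\sum_{l\in\mathcal{H}_0}\EE\Big[\frac{\ind\{P_l\le\hat\tau\}}{\hat\tau}\Big]\le\frac{\alpha m_0}{m}.
\]
\end{IEEEproof}

\subsection{Power Analysis}

Let $\Pc_\BH$ and $\hat\Pc$ be the powers of BH and of segment-and-forward. We begin with the model of~\cite{sf}. The p-values are i.i.d.\ with CDF $F=\pi_0U+\pi_1G$, where $U$ is the uniform null CDF and $\pi_1>0$. Let $\tau^*=\sup\{t:F(t)\ge t/\alpha\}$; note that $F(\tau^*)=\tau^*/\alpha$. The following theorem is proved in Appendix~\ref{app:limit}.

\begin{theorem}\label{t:limit}
Suppose that $\tau^*=0$, or that $F(t)>t/\alpha$ on some interval $(\tau^*-\delta,\tau^*)$. For every $M\ge2$ and every allocation of the p-values to nodes, $\hat\tau\to\tau^*$ almost surely and $\Pc_\BH-\hat\Pc\to0$ as $m\to\infty$. This holds even if step~(2) is omitted.
\end{theorem}

By comparison, the SF threshold converges to $\alpha F(t_{j^*})$, where $t_{j^*}$ is the last sampling point below $\tau^*$~\cite[Theorem~1]{sf}. This limit falls short of $\tau^*$ by at least $\alpha\pi_0(\tau^*-t_{j^*})$.

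To obtain rates, we allow the nodes to differ. The hypotheses are independent, and those at node $i$ follow the mixture $F_i=\pi_0^{(i)}U+\pi_1^{(i)}G_i$. Let $F=\sum_i\mi F_i/m$ and define $\tau^*$ as before. Fix positive constants $\delta,\gamma,L,\kappa$.

\begin{assumption}\label{a:class}
The following hold for every node $i$.
\begin{itemize}
\item[(i)] $n/\kappa\le\mi\le\kappa n$.
\item[(ii)] $F_i$ is concave on $[0,1]$ and $\sup_t|F_i(t)-F(t)|\le\eta$.
\item[(iii)] $2\delta\le\tau^*\le\alpha-\delta$, $F_i$ has an $L$-Lipschitz derivative on $[\tau^*-\delta,\tau^*+\delta]$, and $F'(\tau^*-\delta)\le(1-\gamma)/\alpha$.
\end{itemize}
\end{assumption}

We write $\Ff(\eta)$ for this class of laws. Concavity is a standard condition~\cite{gw}, and one- and two-sided Gaussian tests satisfy (ii) and (iii) for suitable constants. The value $\eta=0$ is the i.i.d.\ model, while $\eta=1$ puts no limit on the distance between nodes. Our main result is proved in Appendix~\ref{app:upper}.

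\begin{theorem}\label{t:upper}
There is a constant $C=C(\alpha,\delta,\gamma,L,\kappa)$ such that the following holds whenever $m\ge C$, $n\ge\lambda^2$, and the law is in $\Ff(\eta)$. With probability at least $1-m^{-3}$, every node sends at most $CM\log m$ bits and at most $CNq$ of the BH rejections are missed. Each node sends at most $CM\log m$ bits in expectation, and
\begin{equation}\label{e:upper}
0\le\Pc_\BH-\hat\Pc\le C\Big(\frac{\rho^2}{M^2}+\sqrt{\frac{\lambda\rho}{nM}}+\frac\lambda n\Big).
\end{equation}
\end{theorem}

Substituting $\eta=0$ and $\eta=1$ gives the two extreme cases.

\begin{corollary}
Under the conditions of Theorem~\ref{t:upper},
\[
\Pc_\BH-\hat\Pc=
\begin{cases}
\mathcal{O}\Big(\dfrac{\log m}{n^{3/4}\sqrt M}+\dfrac{\log^2m}{n}\Big), & \eta=0,\\[2ex]
\mathcal{O}\Big(\dfrac1{M^2}+\sqrt{\dfrac{\log m}{nM}}+\dfrac{\log m}{n}\Big), & \eta=1.
\end{cases}
\]
\end{corollary}

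The condition $n\ge\lambda^2$ is mild. If it fails, sending all quantized p-values reproduces BH with $\mathcal{O}(\log^3m)$ bits per node~\cite{qute}.

\begin{remark}
The value of $\eta$ need not be known. Suppose each node satisfies $|F_i(t)-t/\alpha|\ge\gamma'\min\{t,|t-\tau_i|\}$ for all $t\ge0$, for some $\tau_i$ and a fixed $\gamma'>0$. This gives directly the bound on borderline cells in Appendix~\ref{app:upper}, which is the only place where the bit count uses the true $\eta$. A node can then send its lists for all tuning values $2^{-s}$, $0\le s\le\lceil\log_2m\rceil$, and the center keeps the largest lower bound. Proposition~\ref{p:fdr} is unchanged, and~\eqref{e:upper} holds for the smallest valid $\eta$ with $\mathcal{O}(M\log^2m)$ expected bits.
\end{remark}

\section{Lower Bounds for One-Shot Protocols}

In a \emph{one-shot protocol}, the nodes share a discrete random seed that is independent of the data. Each node sends one prefix-free binary message, determined by its p-values and the seed. It then chooses its rejections from its p-values, the seed, and all the messages. We call a protocol \emph{safe} if, for every seed and every input, it rejects a subset of the BH rejections. SF with any sampling locations is safe, and so is segment-and-forward. Define
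\[
\Delta(B)=\frac{\rho_0^2}{B^2}+\sqrt{\frac{\rho_0}{nB}},\qquad\rho_0=\eta+n^{-1/2}.
\]
The proof of the next theorem is in Appendix~\ref{app:lower}.

\begin{theorem}\label{t:lower}
There are positive constants $\delta,\gamma,L,c,C$, depending only on $\alpha$, with the following property. Let $m\ge C$, let $N$ be even, and let $\mi=n\ge\lambda^2$ for all $i$. Let $B\ge1$ satisfy $n\Delta(B)\ge C\lambda$. Consider a one-shot protocol in which each node sends at most $B$ bits in expectation under every law in $\Ff(\eta)$.
\begin{itemize}
\item[(a)] If the protocol is safe, its power is at most $\Pc_\BH-c\Delta(B)$ under some law in $\Ff(\eta)$.
\item[(b)] If $N=2$, then whether or not the protocol is safe, there is a law in $\Ff(\eta)$ under which it disagrees with BH on at least $cm\Delta(B)$ hypotheses with probability at least $1/2$.
\end{itemize}
\end{theorem}

Taking $M$ of order $B/\lambda$ in Theorem~\ref{t:upper} gives the following.

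\begin{corollary}
In the setting of Theorem~\ref{t:lower}, if $B$ is at least a sufficiently large multiple of $\log m$, then the minimax power loss of safe one-shot protocols over $\Ff(\eta)$ lies between $c\Delta(B)$ and $C\Delta(B)\log^4m$.
\end{corollary}

\begin{remark}
Part (b) extends to every fixed even $N$, with constants depending on $N$, by merging the nodes into two groups. It concerns disagreement with BH rather than power, because a protocol that is not safe can exceed the power of BH, for instance by estimating the proportion of nulls.
\end{remark}

\section{Multihop Networks with General Topologies}

The same messages can be used in the QuTE algorithm~\cite{qute}, as was done for SF in~\cite{sf}. Let $\mathcal{N}(i)$ consist of node $i$ and its neighbors in an undirected graph.

\begin{itemize}
\item[(1)] \textbf{Query}: Each node sends its message from Section~\ref{s:alg} to its neighbors.
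\item[(2)] \textbf{Test}: Node $i$ computes the largest $k\le m$ with $\sum_{l\in\mathcal{N}(i)}\hat K_l(k)\ge k$, denoted by $\hat k_0^{(i)}$.
\item[(3)] \textbf{Exchange}: Neighbors swap these indices. Node $i$ rejects at the threshold $\alpha\hat k^{(i)}/m$, where $\hat k^{(i)}=\max_{l\in\mathcal{N}(i)}\hat k_0^{(l)}$.
\end{itemize}

\begin{propo}
This procedure makes every rejection of the multihop version of SF. Under Assumption~\ref{a:prds}, its FDR is at most $\alpha m_0/m$.
\end{propo}
\begin{IEEEproof}
Multihop SF performs the same steps with $\hat K_l$ replaced by the smaller staircase built from the SF samples alone. This gives the first claim. Every node in $\mathcal{N}(l)$ uses an index of at least $\hat k_0^{(l)}$, so the network makes at least $\hat k_0^{(l)}$ rejections, for each $l$. It therefore makes at least $\hat k^{(i)}$ rejections, for each $i$. Since $\hat k^{(i)}$ is non-increasing in every p-value, Lemma~\ref{l:prds} bounds the contribution of each true null by $\alpha/m$.
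\end{IEEEproof}

\section{Conclusion}

We have shown that the $1/M$ power loss of sample-and-forward can be avoided without weakening its FDR guarantee or increasing the order of its communication. For smooth concave CDFs, the best loss of a safe one-shot protocol with $B$ bits per node is $\Delta(B)$, up to logarithmic factors, and segment-and-forward attains it. We have not determined these factors, nor the best dependence on $N$ for protocols that are not safe. Our power rates concern star networks only.

\appendices

\section{Proof of Theorem~\ref{t:limit}}\label{app:limit}

We first claim that, on every input,
\begin{equation}\label{e:path}
S(k)\ge2m/M'+1\quad\Longrightarrow\quad\hat k\ge k.
\end{equation}
Such a $k$ is at most $m$. Let $k_l$ be the first grid point with $k_l\ge k$, so that $k_l\le k+m/M'+1$. Rounding loses at most $\mi/M'$ at node $i$. Hence $\sum_i\hat K_i(k_l)\ge K(k)-m/M'\ge k_l$, which proves~\eqref{e:path}.

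Suppose $\tau^*>0$. Fix $t\in(\tau^*-\delta,\tau^*)$ and let $k=\lceil mt/\alpha\rceil$. Almost surely $\liminf S(k)/m\ge F(t)-t/\alpha>0$, while $M'\to\infty$. By~\eqref{e:path}, $\liminf\hat\tau\ge t$. Thus $\liminf\hat\tau\ge\tau^*$, which is trivial if $\tau^*=0$.

The function $F(t)-t/\alpha$ is upper semicontinuous and negative for $t>\tau^*$. It is therefore bounded away from zero on $[\tau^*+\varepsilon,\alpha]$ for each $\varepsilon>0$. The Glivenko-Cantelli theorem gives $\limsup\tau_\BH\le\tau^*$. As $\hat\tau\le\tau_\BH$, both thresholds converge to $\tau^*$. The number of missed rejections is at most $R_\BH-\hat k=o(m)$, and $m_1/m\to\pi_1>0$. Dominated convergence gives the claim about power.

\section{Proof of Theorem~\ref{t:upper}}\label{app:upper}

Constants depend only on $\alpha,\delta,\gamma,L,\kappa$, and $m$ is large. Note that $\rho\le2$ and $n\rho\ge\lambda\sqrt n$. Consequently,
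\begin{equation}\label{e:small}
\frac{q}{n\rho}\le\frac{\rho}{M^2}+o(1),\qquad\frac{\sqrt{n\lambda}}{n\rho}=o(1),
\end{equation}
and $3\mi\rho\le\Lambda_i\le Cn\rho$.

For real $k\ge0$, let $\bar S_i(k)=\mi(F_i(\alpha k/m)-k/m)$ and $\bar S=\sum_i\bar S_i$. These functions are concave and nonnegative at zero. Let $k^*=m\tau^*/\alpha$ and $\mathcal{Z}=[k^*-\delta m/\alpha,\,k^*+\delta m/\alpha]$. Then $\bar S(k^*)=0$, and the slope of $\bar S$ lies in $[-1,-\gamma]$ from the left end of $\mathcal{Z}$ onward. Using concavity to the left of $\mathcal{Z}$, we obtain
\begin{equation}\label{e:gap}
|\bar S(k)|\ge\gamma\delta\min\{k,|k-k^*|\},\qquad k\ge0.
\end{equation}

Consider the intervals $[0,\alpha k'/m]$ and $(\alpha k/m,\alpha k'/m]$ for integers $0\le k\le k'\le2m$. Let $\mathcal{E}$ be the event that the number of p-values in each such interval, at each node and in the whole network, is within $C(\sqrt{\lambda\mu}+\lambda)$ of its mean $\mu$. Bernstein's inequality and a union bound give $\PP(\mathcal{E})\ge1-m^{-3}$. We work on $\mathcal{E}$, where $|S_i-\bar S_i|\le C\sqrt{n\lambda}$ and $|S-\bar S|\le C\sqrt{m\lambda}$. The slope bound then gives
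\begin{equation}\label{e:loc}
|R_\BH-k^*|\le C\sqrt{m\lambda}.
\end{equation}

\subsection{Missed Rejections}

Take any cell contained in $\mathcal{Z}$. Concavity gives $F_i'\le1/\delta$ there, so the mean count of node $i$ in the cell is at most $C(n\rho/M+1)$. On this cell, $\bar S_i$ is within $Cn(h/m)^2$ of its chord, and the increments of $S_i-\bar S_i$ are controlled by $\mathcal{E}$. The deviation $d$ in Lemma~\ref{l:seg} therefore satisfies
\begin{equation}\label{e:dev}
d\le C\Big(\frac{n\rho^2}{M^2}+\sqrt{\frac{\lambda n\rho}{M}}+\lambda\Big)\le C_1q.
\end{equation}

Let $w=\lceil C_2Nq\rceil$ and $k=R_\BH-w$. We choose $C_2$ large in terms of $C_1$, and then a constant $c_0$ small in terms of $C_2$. If $\rho/M\ge c_0$, then $Nq\ge c_0^2m$ and there is nothing to prove. Otherwise, $w/m$ and $h/m$ are small by~\eqref{e:small}. By~\eqref{e:loc}, $k$ then belongs to a cell contained in $\mathcal{Z}$.

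The mean number of p-values between the indices $k$ and $R_\BH$, computed as for fixed endpoints, is at most $(1-\gamma)w$. Since $S(R_\BH)=0$ and $w\ge C_2\lambda$, the event $\mathcal{E}$ gives
\begin{equation}\label{e:drift}
S(k)\ge\gamma w-C(\sqrt{\lambda w}+\lambda)\ge\gamma w/2.
\end{equation}

Next, we check the condition of Lemma~\ref{l:seg}(b). An endpoint $e$ of the cell satisfies $|e-k^*|\le h+w+C\sqrt{m\lambda}$. Hence
\begin{align*}
|S_i(e)|+d+q&\le\mi\eta+\frac{\mi}{m}|e-k^*|+C(\sqrt{n\lambda}+q)\\
&\le\tfrac32\mi\rho+C'(\sqrt{n\lambda}+q),
\end{align*}
where $C'$ depends on $C_2$ but not on $c_0$. By~\eqref{e:small}, this is at most $\Lambda_i$ when $c_0$ is small. Combining Lemma~\ref{l:seg}(b), \eqref{e:dev} and~\eqref{e:drift},
\[
\sum\nolimits_i\hat K_i(k)-k\ge\gamma w/2-(2C_1+1)Nq\ge0.
\]
Thus $K(\hat k)\ge\hat k\ge R_\BH-w$, and at most $w$ rejections are missed.

\subsection{Number of Bits}

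Fix a node $i$ and note that $|S_i-\bar S_i|\le\Lambda_i$. Call a cell \emph{borderline} if $|\bar S_i(e)|\le2\Lambda_i$ at one of its endpoints $e$. Such an endpoint satisfies
\[
|\bar S(e)|\le2\Lambda_im/\mi+m\eta\le Cm\rho\le CMh.
\]
By~\eqref{e:gap}, there are at most $CM$ borderline cells.

Consider any other cell. If $\bar S_i<-2\Lambda_i$ at an endpoint, its list is empty. Otherwise $\bar S_i>2\Lambda_i$ at both endpoints, and so throughout the cell by concavity. Its list is then $\{(\Lambda_i,\Lambda_i)\}$. Cells of this last kind are consecutive, again by concavity. The message therefore has $\mathcal{O}(M)$ runs.

Now let $I_j$ be borderline, with the endpoint $e\in[jh,2jh]$ as above. Let $\mu_j$ be the mean count of node $i$ in this cell. By concavity,
\[
\mu_j\le\frac{\EE K_i(jh)}{j}\le\frac{2\Lambda_i+\mi e/m}{j}\le C\Big(\frac{n\rho}{j}+\frac{n\rho}{M}+1\Big).
\]
Since $\bar S_i$ lies above its chord, the one-sided deviation in Lemma~\ref{l:seg} satisfies $d_j^-\le C(\sqrt{\lambda\mu_j}+\lambda)$. Summing over at most $CM$ distinct indices $j\ge1$ gives
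\[
\sum\nolimits_jd_j^-\le C(\sqrt{\lambda n\rho M}+M\lambda)\le CMq.
\]
By Lemma~\ref{l:seg}(a), the node sends $\mathcal{O}(M)$ pairs. Each pair and each run length takes $\mathcal{O}(\log m)$ bits.

\subsection{Expectations}

On every input $d^-\le m$, so a node sends at most $\mathcal{O}(m^2\log m)$ bits. The complement of $\mathcal{E}$ thus adds $o(1)$ to the expected length. The mean proportion of non-nulls is at least $F(\tau^*)-\tau^*\ge2\delta(1/\alpha-1)$. By Hoeffding's inequality, $m_1\ge cm$ with probability at least $1-e^{-cm}$. Hence $\Pc_\BH-\hat\Pc\le Cq/n+m^{-3}+e^{-cm}$, which gives~\eqref{e:upper}.

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}

Constants depend only on $\alpha$, and on $\varepsilon$ where this is indicated. We choose in turn a large $A\ge1$, a small $c_*$, a small $\varepsilon$, and finally the constant $C$ of the theorem. We write $R=R_\BH$ and use two facts about binomial laws. For $p\le1/2$, every atom of $\mathrm{Bin}(n',p)$ is at most $C/\sqrt{n'p}$. If $p$ is instead uniform on an interval of length $\ell$, every atom of the mixture is at most $1/(n'\ell)$, because $\int_0^1\binom{n'}{y}p^y(1-p)^{n'-y}dp=1/(n'+1)$.

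\subsection{A Family of Laws}

Let $H_\theta(t)=(1-\theta)t+\theta\sqrt t$ and $H=H_{1/2}$. The function $H$ crosses $t/\alpha$ at $\tau_0=\alpha^2/(2-\alpha)^2$, with slope $1/4+1/(2\alpha)<1/\alpha$. Fix $\delta,\gamma>0$ such that $3\delta\le\tau_0\le\alpha-2\delta$ and $H'(\tau_0-2\delta)\le(1-2\gamma)/\alpha$. Put $k^0=m\tau_0/\alpha$ and $k^-=m(\tau_0-2\delta)/\alpha$. Define
\[
r=\min\{\eta\vee n^{-1/2},c_*\},\quad g=\Big\lfloor\frac{rm}{\lceil B/\varepsilon\rceil}\Big\rfloor,\quad b=\frac{\alpha g}{m}.
\]
Then $r\ge n^{-1/2}$ and $r\ge c_*\rho_0/2$. The hypothesis $n\Delta(B)\ge C\lambda$ makes $n\rho_0/B$ large. We may thus assume that $g\ge2/\varepsilon$ and $nb\ge1$, and we have $b\ge c_\varepsilon\rho_0/B$.

Let $\mathcal{J}$ index the blocks $\{jg,\dots,(j+1)g-1\}$ that meet $[k^0-Arm,k^0+Arm]$, and let $\Wc$ be their union. Then $|\mathcal{J}|\ge B/\varepsilon$ and $|\Wc|\le4Arm$. We take $(A+2)c_*\le\delta$, so that all points within $rm$ of $\Wc$ lie in $[k^-,m]$.

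Let $\psi(s)=s^2(1-s)^2$ on $[0,1]$ and $\psi=0$ elsewhere. For $\sigma\in[-1,1]^{\mathcal{J}}$, put
\[
H^\sigma(t)=H(t)+ab^2\sum_{j\in\mathcal{J}}\sigma_j\,\psi(t/b-j).
\]
Let $V_1$ and $V_2$ be the two halves of the set of nodes. Draw $\theta$ uniformly from $[1/2-r,1/2+r]$, and consider two cases.
\begin{itemize}
\item If $\eta\ge n^{-1/2}$, set $a=1/20$. Nodes in $V_2$ use $H_\theta$. Each node in $V_1$ uses $H^\sigma$ with its own independent, uniformly distributed $\sigma$.
\item If $\eta<n^{-1/2}$, set $a=0$. All nodes use $H_\theta$.
\end{itemize}

Since $|\psi''|\le2$ and $H''\le-1/8$, the function $H^\sigma$ is an equal mixture of $U$ and a concave CDF. Every CDF above is within $r/4$ of $H$. For small $c_*$, its derivative on $[\tau_0-2\delta,1]$ is Lipschitz and lies in $[1/4,(1-\gamma)/\alpha]$, and $|\tau^*-\tau_0|\le\delta$. Every law so obtained therefore belongs to $\Ff(\eta)$, for some $L=L(\alpha)$. It suffices to prove both claims under the joint law $\PP$ of the parameters, the data, and the seed.

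Let $Q$ be the law of $n$ draws from $H^\sigma$ with $\sigma$ uniform. For $i\in V_1$, let $\QQ_i$ be the law obtained from $\PP$ by giving node $i$ an independent input from $Q$. In the first case, $\QQ_i=\PP$. In the second, $|H_\theta'/H'-1|\le2r$, so the second moment of $d\PP/d\QQ_i$ under $\QQ_i$ is at most $(1+4r^2)^n\le e^4$. In both cases, every event $E$ satisfies
\begin{equation}\label{e:change}
\PP(E)\le e^2\,\QQ_i(E)^{1/2}.
\end{equation}

Under $\QQ_i$, the nodes other than $i$ that use $H_\theta$ hold at least $m/2$ p-values, independently of the remaining nodes. Their total count at $k\in\Wc$ is binomial, with a success probability that is uniform on an interval of length at least $cr$. Since $R=k$ forces $K(k)=k$,
\begin{equation}\label{e:spread}
\QQ_i(R=k\mid\text{input of node }i,\text{ seed})\le\frac{C}{rm},\quad k\in\Wc.
\end{equation}

Call an input of node $i$ \emph{regular} if, for all integers $k^-\le k\le k'\le m$,
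\[
\frac{\alpha(k'-k)}{8N}-C_0\lambda\le K_i(k')-K_i(k)\le\frac{k'-k}{N}+C_0\lambda.
\]
The mean of this increment lies between $\alpha(k'-k)/(4N)$ and $(1-\gamma)(k'-k)/N$. By Bernstein's inequality, for large $C_0$, all inputs are regular with probability at least $1-m^{-3}$. For regular inputs,
\begin{equation}\label{e:rise}
S(k')\le S(k)+C_0N\lambda,\qquad k^-\le k\le k'\le m.
\end{equation}

Given the parameters, $S$ has mean at least $(\gamma A-2)rm$ at $\lceil k^0-Arm\rceil$ and at most $-(\gamma A-2)rm$ at $\lfloor k^0+Arm\rfloor$. Its variance is at most $m\le(rm)^2$, and $N\lambda\le rm$. For large $A$, Chebyshev's inequality and~\eqref{e:rise} give
\begin{equation}\label{e:window}
\PP(\text{all inputs are regular and }R\in\Wc)\ge0.9.
\end{equation}

\subsection{Two Inputs with the Same Message}

\begin{lemma}\label{l:two}
Let $i\in V_1$ and let its input $X$ have law $Q$. Let $X'$ be a conditionally independent copy of $X$ given the message and the seed, with counts $K_i'$. There is a number $x$ with $c_\varepsilon n\Delta(B)\le x\le2nr$ such that
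\[
\sum_{k\in\Wc}\Pr\big(|K_i(k)-K_i'(k)|\le x\big)\le7\varepsilon|\Wc|.
\]
\end{lemma}
\begin{IEEEproof}
Let $x=c_\varepsilon'(\sqrt{nb}+anb^2)$ for a small $c_\varepsilon'$. The stated bounds on $x$ follow from $c_\varepsilon\rho_0/B\le b\le r$ and $nb\ge1$; when $a=0$, note that $n\rho_0^2/B^2\le4$. In particular, $x\ge1$ when $C$ is large.

Put $c_1=(1-H(\alpha))/2$ and fix an integer $s\in[\varepsilon g,(1-\varepsilon)g]$. For $j\in\mathcal{J}$, let $Z_j$ be the indicator of the event
\[
|K_i(jg+s)-K_i'(jg+s)|\le x,\quad K_i(jg)\le(1-c_1)n.
\]

Suppose first that $(X,X')$ has the product law $Q\otimes Q$. Condition on $X'$ and on $(K_i(k))_{k\le jg}$. This determines all earlier indicators. It also leaves $\sigma_j$ uniform, because $H^\sigma$ does not involve $\sigma_j$ on $[0,jb]$. Given $\sigma_j$ as well, $K_i(jg+s)-K_i(jg)$ is $\mathrm{Bin}(n',p)$, where $n'=n-K_i(jg)$ and
\[
p=\frac{H(jb+sb/g)-H(jb)+ab^2\sigma_j\psi(s/g)}{1-H(jb)}.
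\]
Here $\varepsilon b/4\le p\le1/2$. If $a>0$, then $p$ is uniform on an interval of length at least $a\varepsilon^2b^2/2$. When $n'\ge c_1n$, the two binomial facts bound every atom of the increment by $C_\varepsilon/(\sqrt{nb}+anb^2)$. For small $c_\varepsilon'$, the conditional probability that $Z_j=1$ is therefore at most $\varepsilon$. It follows that
\[
\EE_{Q\otimes Q}\exp\Big(\sum\nolimits_jZ_j\Big)\le e^{2\varepsilon|\mathcal{J}|}.
\]

Now return to the coupling in the lemma. Given the seed, its relative entropy with respect to $Q\otimes Q$ averages to the mutual information $I(X;X'\mid\text{seed})$. This is at most the conditional entropy of the message, and hence at most $B$. We use the Donsker-Varadhan inequality $\EE_\nu Z\le D(\nu\|\nu_0)+\log\EE_{\nu_0}e^Z$~\cite[Section~4.9]{blm} to get
\[
\EE\sum\nolimits_jZ_j\le B+2\varepsilon|\mathcal{J}|\le3\varepsilon|\mathcal{J}|.
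\]
By Hoeffding's inequality, $K_i(jg)>(1-c_1)n$ has probability at most $e^{-2c_1^2n}\le\varepsilon$. The excluded offsets $s$ form a fraction at most $3\varepsilon$ of all offsets. Summing over $s$ proves the lemma.
\end{IEEEproof}

By the choice of $C$, we may assume that $x/\lambda$ exceeds any given constant.

\subsection{Proof of Part (a)}

For $i\in V_1$ with a regular input, let $\ell_i(k)$ be the smallest count at $k$ among all regular inputs that produce the same message under the same seed. Let $E_{i,k}$ be the event that the input is regular and $K_i(k)\le\ell_i(k)+x$.

If two inputs with the same message both lie in $E_{i,k}$, their counts at $k$ differ by at most $x$. Conditioning on the message and the seed, Jensen's inequality gives
\[
\QQ_i(E_{i,k})^2\le\Pr\big(|K_i(k)-K_i'(k)|\le x\big).
\]
Lemma~\ref{l:two} and the Cauchy-Schwarz inequality then yield $\sum_{k\in\Wc}\QQ_i(E_{i,k})\le\sqrt{7\varepsilon}\,|\Wc|$.

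Let $E_i=\bigcup_{k\in\Wc}(E_{i,k}\cap\{R=k\})$. By~\eqref{e:spread}, $\QQ_i(E_i)\le CA\sqrt\varepsilon$. By~\eqref{e:change}, $\PP(E_i)\le0.1$ for small $\varepsilon$. Markov's inequality and~\eqref{e:window} now show that, with probability at least $0.7$, all inputs are regular, $R\in\Wc$, and at least $N/4$ nodes of $V_1$ have $K_i(R)>\ell_i(R)+x$.

On this event, replace the input of each $i\in V_1$ by a regular input that has the same message and attains $\ell_i(R)$. The new total slack satisfies $\tilde S(R)\le-Nx/4$. By~\eqref{e:rise}, $\tilde S(k)<0$ for all $k\ge R$. For $R-Nx/8\le k\le R$, monotonicity of the counts gives $\tilde S(k)\le\tilde S(R)+R-k<0$. The BH index of the new input is therefore smaller than $R-Nx/8$.

The nodes in $V_2$ have the same p-values and see the same messages as before, so they make the same decisions. The protocol is safe on the new input. Hence, on the original input, these nodes reject no p-value above $\alpha\lfloor R-Nx/8\rfloor/m$. By regularity, each of them misses at least $\alpha x/64-C_0\lambda\ge\alpha x/128$ of the BH rejections. The expected number missed in $V_2$ is thus at least $cNx\ge c_\varepsilon m\Delta(B)$.

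Given the parameters, the seed, and all p-values, a hypothesis in $V_2$ with p-value $t$ is non-null with probability
\[
\frac{\theta/(2\sqrt t)}{1-\theta+\theta/(2\sqrt t)}\ge\frac17,
\]
since $\theta\ge1/4$. A safe protocol makes no rejection outside those of BH, and $m_1\le m$. Its power loss is therefore at least $c_\varepsilon\Delta(B)/7$.

\subsection{Proof of Part (b)}

Let $X$ and $Y$ be the inputs of nodes $1$ and $2$. Let $z$ be the number of rejections at node $2$; it is a function of $Y$, the seed, and the message of node $1$. Let $\Omega$ be the event that both inputs are regular, $R\in\Wc$, and $|z-K_2(R)|\le\alpha x/64$.

Work under $\QQ_1$, and draw $X'$ as in Lemma~\ref{l:two}, with $Y$ independent of $(X,X')$ and the seed. Let $S'$ and $R'$ be the slack and the BH index of $(X',Y)$. Suppose $\Omega$ holds for both $(X,Y)$ and $(X',Y)$. The value of $z$ is the same for both, so $|K_2(R)-K_2(R')|\le\alpha x/32$. Regularity of $Y$ gives $|R-R'|\le x/2+16C_0\lambda/\alpha$. Since $S(R)=S'(R')=0$, monotonicity of the counts and~\eqref{e:rise} give
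\begin{align*}
|K_1(R)-K_1'(R)|&=|S'(R)-S'(R')|\\
&\le|R-R'|+2C_0\lambda\le x.
\end{align*}

The inputs $X$ and $X'$ are conditionally i.i.d.\ given $Y$, the seed, and the message. The bound~\eqref{e:spread} remains valid when we also condition on $X'$. Jensen's inequality and Lemma~\ref{l:two} therefore give
\[
\QQ_1(\Omega)^2\le\frac{C}{rm}\sum_{k\in\Wc}\Pr\big(|K_1(k)-K_1'(k)|\le x\big)\le CA\varepsilon.
\]
By~\eqref{e:change}, $\PP(\Omega)\le0.1$ for small $\varepsilon$. Together with~\eqref{e:window}, this shows that $|z-K_2(R)|>\alpha x/64$ with probability at least $0.8$. BH makes exactly $K_2(R)$ rejections at node $2$, so the two procedures then disagree on at least $\alpha x/64\ge c_\varepsilon m\Delta(B)$ hypotheses.

\begin{thebibliography}{99}

\bibitem{bh} Y.~Benjamini and Y.~Hochberg, ``Controlling the false discovery rate: a practical and powerful approach to multiple testing,'' \emph{J. Roy. Statist. Soc. B}, vol.~57, pp.~289--300, 1995.

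\bibitem{by} Y.~Benjamini and D.~Yekutieli, ``The control of the false discovery rate in multiple testing under dependency,'' \emph{Ann. Statist.}, vol.~29, pp.~1165--1188, 2001.

\bibitem{sf} M.~Pournaderi and Y.~Xiang, ``Sample-and-forward: Communication-efficient control of the false discovery rate in networks,'' arXiv:2210.02555, 2022.

\bibitem{qute} A.~Ramdas, J.~Chen, M.~Wainwright, and M.~Jordan, ``QuTE: Decentralized multiple testing on sensor networks with false discovery rate control,'' in \emph{Proc. IEEE CDC}, 2017; extended version arXiv:2210.04334.

\bibitem{xiang} Y.~Xiang, ``Distributed false discovery rate control with quantization,'' in \emph{Proc. IEEE ISIT}, 2019, pp.~246--249.

\bibitem{fastlsu} V.~Madar and S.~Batista, ``A more practical approach for the Benjamini-Hochberg FDR controlling procedure for huge-scale testing problems,'' arXiv:1501.05225, 2015.

\bibitem{large} M.~Pournaderi and Y.~Xiang, ``On large-scale multiple testing over networks: An asymptotic approach,'' arXiv:2211.16059, 2022.

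\bibitem{greedy} M.~Pournaderi, ``Finite-sample FDR control for greedy aggregation over networks,'' arXiv:2609.14170, 2026.

\bibitem{dubey} P.~Dubey and X.~Huo, ``Federated multiple testing with quantized p-values under family-wise error control,'' arXiv:2609.19708, 2026.

\bibitem{br} G.~Blanchard and E.~Roquain, ``Two simple sufficient conditions for FDR control,'' \emph{Electron. J. Statist.}, vol.~2, pp.~963--992, 2008.

\bibitem{pfilter} A.~Ramdas, R.~F. Barber, M.~Wainwright, and M.~Jordan, ``A unified treatment of multiple testing with prior knowledge using the p-filter,'' \emph{Ann. Statist.}, vol.~47, pp.~2790--2821, 2019.

\bibitem{gk} M.~Greenwald and S.~Khanna, ``Power-conserving computation of order-statistics over sensor networks,'' in \emph{Proc. ACM PODS}, 2004.

\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, no.~2, pp.~3--86, 1959.

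\bibitem{bahadur} R.~R. Bahadur, ``A note on quantiles in large samples,'' \emph{Ann. Math. Statist.}, vol.~37, pp.~577--580, 1966.

\bibitem{kiefer} J.~Kiefer, ``On Bahadur's representation of sample quantiles,'' \emph{Ann. Math. Statist.}, vol.~38, pp.~1323--1342, 1967.

\bibitem{knr} I.~Kremer, N.~Nisan, and D.~Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, vol.~8, pp.~21--49, 1999.

\bibitem{gm} S.~Guha and A.~McGregor, ``Stream order and order statistics: Quantile estimation in random-order streams,'' \emph{SIAM J. Comput.}, vol.~38, pp.~2044--2059, 2009.

\bibitem{gw} C.~Genovese and L.~Wasserman, ``Operating characteristics and extensions of the false discovery rate procedure,'' \emph{J. Roy. Statist. Soc. B}, vol.~64, pp.~499--517, 2002.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

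\end{thebibliography}

\end{document}
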